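# On the Dynamics of Deep Linear Networks: A Short Proof by Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Cohen and Hazan showed that gradient flow on a balanced linear network moves the product of its layers by a preconditioned gradient, with a preconditioner made of fractional powers of that product. This paper gives a short proof of their theorem for all depths, widths and ranks, including weight decay. The idea is to attach the network to its mirror image, forming a cycle. The network is balanced exactly when the matrix $X$ of this cycle commutes with its transpose, and every fractional power in the theorem is then a diagonal block of $(X^m)^\top X^m=(X^\top X)^m$. We also reprove their second theorem, that no regularizer reproduces these dynamics, by reducing it to a scalar differential equation.

## 1 Introduction

Where do the fractional powers come from? A linear network of depth $N$ represents a matrix $W_e$ as a product $W_N\cdots W_1$. Arora, Cohen and Hazan (2018, Theorem 1) found that if the factors start out *balanced*, meaning $W_{j+1}^\top W_{j+1}=W_jW_j^\top$, then under gradient flow $W_e$ obeys an equation in which the factors no longer appear. In their place stand powers of $W_eW_e^\top$ and $W_e^\top W_e$, with exponents that are multiples of $1/N$.

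Most of the work in the proof goes into identifying these powers with Gram matrices of partial products of layers. Were all layers equal to one normal matrix, this would be immediate, since the matrix would commute with its transpose. Actual layers are distinct and rectangular, and existing arguments pass through them one after another.

We observe that a balanced network can be written as a single normal matrix. Run forward through the layers and return through their transposes. At a hidden layer, normality of the resulting cyclic matrix is the balance condition. At the two turning points it holds automatically. All the required identities then follow at once, with no decomposition of the layers and no induction over them.

Section 2 compares this with earlier proofs. Section 3 displays the construction at depth two, and Section 4 fixes notation. Section 5 contains the main theorem and its complete proof. Section 6 treats the companion result on regularization, and Section 7 concludes.

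## 2 Related Work

The proof of Arora et al. (2018) has three parts: balance is preserved in time, balance determines the Gram matrices of partial products, and the product rule gives the dynamics. We keep this outline. The first and third parts are brief calculations, which we take from them with minor streamlining (see also Du et al. (2018) for the conservation law). Our contribution is the second part. There they take a singular value decomposition of every layer, match the spectra, introduce changes of basis within repeated eigenspaces, and pad or trim matrices of unequal shapes. Cohen and Razin (2024) shorten this argument under the assumption that all layers are square.

The shortest earlier route we know is inductive. Bah et al. (2022, proof of Proposition 12 in the arXiv version) note that $W_e^\top W_e=(W_1^\top W_1)^N$ and $W_eW_e^\top=(W_NW_N^\top)^N$ follow by induction. Arora et al. (2019) use similar layer-by-layer substitutions for approximately balanced networks. To obtain the theorem this way, one carries a power through the layers using one balance equation at a time, applies the outcome to each initial segment of the network, and does the same for final segments. Here all of that is replaced by the rule $Y^mX^m=(YX)^m$ for commuting matrices. The induction is itself short, so the saving over it is less in length than in what must be checked: a single commutator, whose blocks are the hypothesis.

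The closest construction is that of Wendin and Altafini (2026). They place the layers in one block shift matrix and read the conservation laws from the interior blocks of its commutator with its transpose. Their matrix is nilpotent, so it is not normal unless it is zero, and two boundary blocks survive in the commutator even under balance. Reflection removes exactly these blocks. The ingredients are classical: normality of a weighted shift is a condition on adjacent weights (see Shields (1974) for scalar weights), and at depth one our matrix is the Jordan–Wielandt symmetric dilation. We have not seen them combined to prove this theorem.

## 3 Warmup: Two Layers

For $N=2$, arrange $W_1,W_2,W_2^\top,W_1^\top$ around a cycle:

$$
X=\begin{bmatrix}0&0&0&W_1^\top\\ W_1&0&0&0\\ 0&W_2&0&0\\ 0&0&W_2^\top&0\end{bmatrix}.
$$

Then

$$
\begin{aligned}
X^\top X&=\operatorname{diag}\big(W_1^\top W_1,\;W_2^\top W_2,\;W_2W_2^\top,\;W_1W_1^\top\big),\\
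XX^\top&=\operatorname{diag}\big(W_1^\top W_1,\;W_1W_1^\top,\;W_2W_2^\top,\;W_2^\top W_2\big).
\end{aligned}
$$

These agree precisely when the layers are balanced. In that case $(X^2)^\top X^2=(X^\top X)^2$, and the first and third diagonal blocks say that $W_1^\top W_1$ and $W_2W_2^\top$ are the square roots of $W_e^\top W_e$ and $W_eW_e^\top$. Greater depth only lengthens the cycle.

## 4 Linear Neural Networks

Fix a depth $N\ge1$ and arbitrary widths $n_0=d,\,n_1,\ldots,n_N=k$. The layers are matrices $W_j\in\mathbb R^{n_j\times n_{j-1}}$, and the end-to-end matrix is $W_e=W_N\cdots W_1$. A differentiable loss $L:\mathbb R^{k\times d}\to\mathbb R$ gives the objective $L^N(W_1,\ldots,W_N)=L(W_e)$. Gradient flow with learning rate $\eta>0$ and weight decay $\lambda\ge0$ is

$$
\dot W_j=-\eta\lambda W_j-\eta\,\frac{\partial L^N}{\partial W_j},\qquad j=1,\ldots,N. \tag{1}
$$

We denote the products of the bottom $m$ and top $m$ layers by

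$$
B_m=W_m\cdots W_1,\qquad T_m=W_N\cdots W_{N-m+1},
$$

where $B_0$ and $T_0$ are identity matrices. In particular $B_N=T_N=W_e$.

Powers of a positive semidefinite matrix $S$ are defined by raising its eigenvalues to the given power, with $S^0=I$. From the definition, $(S^N)^{m/N}=S^m$, and powers of a block diagonal matrix are taken block by block.

## 5 Implicit Dynamics via Reflection

**Theorem 1** (Arora, Cohen and Hazan). *Let $W_1,\ldots,W_N$ solve Equation 1 on a time interval containing $t_0$, and suppose that at time $t_0$*

$$
W_{j+1}^\top W_{j+1}=W_jW_j^\top,\qquad j=1,\ldots,N-1.
$$

*Then throughout the interval*

$$
\dot W_e=-\eta\lambda N\,W_e-\eta\sum_{j=1}^N\big[W_eW_e^\top\big]^{\frac{j-1}{N}}\,\nabla L(W_e)\,\big[W_e^\top W_e\big]^{\frac{N-j}{N}}. \tag{2}
$$

*Proof.* Write $G=\nabla L(W_e)$. Since $W_e=T_{N-j}W_jB_{j-1}$, Equation 1 reads

$$
\dot W_j=-\eta\lambda W_j-\eta\,T_{N-j}^\top\,G\,B_{j-1}^\top. \tag{3}
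$$

*Balance persists.* Let $D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top$. By Equation 3, the products $W_{j+1}^\top\dot W_{j+1}$ and $\dot W_jW_j^\top$ contain the same loss term $-\eta T_{N-j}^\top GB_j^\top$, so their difference is $-\eta\lambda D_j$. Adding the transpose gives $\dot D_j=-2\eta\lambda D_j$. Hence $e^{2\eta\lambda t}D_j$ is constant, and $D_j=0$ at all times.

*The reflected network is normal.* Fix a time and set

$$
(M_1,\ldots,M_{2N})=(W_1,\ldots,W_N,W_N^\top,\ldots,W_1^\top).
$$

Let $X$ be the square block matrix with $M_i$ in position $(i,i-1)$ and zeros elsewhere, where indices are taken modulo $2N$. Both $X^\top X$ and $XX^\top$ are block diagonal, with $i$-th blocks $M_{i+1}^\top M_{i+1}$ and $M_iM_i^\top$ respectively. Listing blocks from $0$ to $2N-1$,

$$
X^\top X-XX^\top=\operatorname{diag}(0,D_1,\ldots,D_{N-1},0,-D_{N-1},\ldots,-D_1)=0.
$$

Since $X$ commutes with $X^\top$, for $0\le m\le N$ we have

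$$
(X^m)^\top X^m=(X^\top X)^m=\big[(X^N)^\top X^N\big]^{\frac mN}. \tag{4}
$$

The matrix $X^m$ sends position $i$ to position $i+m$ by the product $M_{i+m}\cdots M_{i+1}$. This product is $B_m$ for $i=0$ and $T_m^\top$ for $i=N$. Thus the matrices in Equation 4 are block diagonal, and blocks $0$ and $N$ read

$$
B_m^\top B_m=\big[W_e^\top W_e\big]^{\frac mN},\qquad T_mT_m^\top=\big[W_eW_e^\top\big]^{\frac mN}. \tag{5}
$$

*Product rule.* By Equation 3,

$$
\dot W_e=\sum_{j=1}^NT_{N-j}\dot W_jB_{j-1}=-\eta\lambda N\,W_e-\eta\sum_{j=1}^NT_{N-j}T_{N-j}^\top\,G\,B_{j-1}^\top B_{j-1}.
$$

Substituting Equation 5 and reversing the order of summation gives Equation 2. ∎

No matrix was inverted and no basis was chosen, so narrow layers, deficient rank and repeated singular values need no separate treatment.

### 5.1 Single Output Case

Denote the preconditioned gradient in Equation 2 by

$$
F(W)=\sum_{j=1}^N\big[WW^\top\big]^{\frac{j-1}{N}}\,\nabla L(W)\,\big[W^\top W\big]^{\frac{N-j}{N}}. \tag{6}
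$$

The next section uses its form for $k=1$, which is also due to Arora et al. (2018, Claim 2).

**Claim 1.** *Let $w\in\mathbb R^{1\times d}$ be nonzero, and let $\Pi_w=w^\top w/\|w\|^2$ be the orthogonal projection onto its direction. Then*

$$
F(w)=\|w\|^{2-\frac2N}\,\nabla L(w)\,\big(I+(N-1)\Pi_w\big).
$$

*Proof.* This is a direct evaluation of the powers, given in Appendix A.1. ∎

In words, apart from a common factor $\|w\|^{2-2/N}$, the radial component of the gradient is multiplied by $N$ and the tangential component is unchanged.

## 6 The Dynamics Cannot Come from a Regularizer

Arora et al. (2018, Theorem 2) also show that $F$ is not a gradient field, so that no change of objective imitates depth. They integrate $F$ around a loop made of two arcs and two segments, split $\nabla L$ into a constant and a remainder, and bound the contribution of the remainder. We keep their arcs and axis, but compare them through an exact identity. This removes the estimates, together with the assumption that $\nabla L$ is continuous.

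**Theorem 2.** *Let $k=1$, $d\ge2$ and $N>2$. Suppose that $L$ is differentiable near the origin and $\nabla L(0)\ne0$. Then $F$ is not the gradient of a function on any neighborhood of the origin.*

The condition $d\ge2$ is implicit in the original, whose arcs require it. It cannot be dropped, since on a line every continuous field is a derivative.

*Proof.* Suppose $F=\nabla h$ on a ball about the origin. Put $a=2-2/N$ and $e=\nabla L(0)/\|\nabla L(0)\|$. For small $r>0$ define

$$
\ell(r)=L(re)-L(-re),\qquad H(r)=h(re)-h(-re).
$$

By Claim 1, the function $h-r^aL$ has zero derivative along the sphere of radius $r$. A semicircle on this sphere joins $-re$ to $re$, so

$$
H(r)=r^a\ell(r).
$$

In the radial direction, Claim 1 gives

$$
H'(r)=Nr^a\ell'(r).
$$

Differentiating the first identity and comparing with the second yields $(N-1)r\ell'=a\ell$, that is, $r\ell'=\frac2N\ell$. Hence $\ell(r)=c\,r^{2/N}$ for a constant $c$. Since $N>2$, the ratio $\ell(r)/r$ is either identically zero or unbounded as $r\to0$. But it tends to $2\|\nabla L(0)\|$, which is finite and nonzero. ∎

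The multiple output case, mentioned by Cohen and Razin (2024), follows from this one.

**Claim 2.** *Theorem 2 holds for all $k$ and $d$ with $\max\{k,d\}\ge2$.*

*Proof.* Restrict $F$ to matrices with a fixed output direction. The details are in Appendix A.2. ∎

## 7 Conclusion

A balanced network joined to its mirror image is a normal matrix $X$. Passing through $m$ of the $N$ layers therefore contributes $m$ of the $N$ equal factors in $(X^\top X)^N$, which accounts for the exponents $m/N$ in the end-to-end dynamics. Together with conservation of balance and the product rule, this proves the theorem of Arora, Cohen and Hazan in full generality.

## A Deferred Proofs

### A.1 Proof of Claim 1

For $\beta\ge0$, the power $[ww^\top]^\beta$ is the scalar $\|w\|^{2\beta}$. The power $[w^\top w]^\beta$ equals $\|w\|^{2\beta}\Pi_w$ if $\beta>0$, and $I$ if $\beta=0$. In Equation 6, each of the $N-1$ terms with $j<N$ is therefore $\|w\|^{2-2/N}\nabla L(w)\Pi_w$, and the term with $j=N$ is $\|w\|^{2-2/N}\nabla L(w)$. ∎

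### A.2 Proof of Claim 2

Replacing $L$ by $V\mapsto L(V^\top)$ replaces $F$ by $V\mapsto F(V^\top)^\top$, as one sees by transposing Equation 6 and reversing the sum. This preserves the property of being a gradient field, so we may assume $d\ge2$.

Choose a unit vector $u\in\mathbb R^k$ with $u^\top\nabla L(0)\ne0$, and define $\tilde L(w)=L(uw)$ for $w\in\mathbb R^{1\times d}$. Its gradient $u^\top\nabla L(uw)$ is nonzero at the origin. For $W=uw$ and $\beta\ge0$,

$$
W^\top W=w^\top w,\qquad u^\top[WW^\top]^\beta=[ww^\top]^\beta u^\top.
$$

Hence $u^\top F(uw)$ is the field that Equation 6 assigns to $\tilde L$. If $F=\nabla h$ near the origin, this field is the gradient of $w\mapsto h(uw)$, contradicting Theorem 2. ∎
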